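# Constructive shallow network learning with unknown smoothness and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, directly from noisy samples, a feed-forward neural network (FNN) with one hidden layer and a standard sigmoidal activation. Suppose that the regression function is $s$-smooth and the inputs follow an arbitrary distribution on a set of box dimension $d_*$. From $m$ samples, the network attains the rate $m^{-2s/(2s+d_*)}$, with no logarithmic factor, using $O(m^{d_*/(2s+d_*)})$ neurons in expectation. The construction knows neither $s$ nor $d_*$, solves only linear systems of bounded size, and does not truncate its output. This strengthens the main theorem of Lin, Zeng and Zhang, whose network we show to saturate at $s=1$. It also removes the logarithmic factor from the best bound known to us for deep networks on low-dimensional sets.

**Index Terms.** Neural networks, constructive learning, learning rate, intrinsic dimension, saturation.

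## I. Introduction

Large data sets call for estimators that are both cheap to compute and statistically accurate. For neural networks these two properties are rarely proved together. The sharpest learning rates [2]–[5] concern global minimizers of nonconvex empirical risks, over architectures tuned to unknown features of the distribution. This paper obtains the optimal rate by an explicit construction in the simplest architecture.

### A. Motivations

An FNN with one hidden layer is a function
$$N(x)=\sum_{i=1}^{n}c_i\,\sigma(a_i\cdot x+b_i),\qquad x\in\mathbf R^d. \tag{1}$$
We write $|N|=n$ for its number of neurons.

Lin, Zeng and Zhang [1] proposed building a network from local averages and residual iterations, in place of training it. Their Theorem 1 asserts the rate $m^{-2s/(2s+d)}$ for the resulting estimator, called CFN. It leaves three problems.

First, the neurons of CFN act on a partition-based distance, so CFN is not of the form (1). Second, this distance prevents CFN from exploiting smoothness beyond $s=1$ (Proposition 1 below). Third, CFN must be tuned to $s$, and its rate involves the ambient dimension even when the data lie on a much smaller set.

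Later work addresses parts of these problems with trained deep networks. Nagler [3] obtains $m^{-2s/(2s+d)}$ without logarithms. Nagler and Langer [4] obtain $(\log m/m)^{2s/(2s+d_*)}$ on sets of dimension $d_*$.

### B. Contributions

We introduce a multiscale constructive feed-forward network (MCFN), which is exactly of the form (1). It has three properties.

First, its learning rate is $m^{-2s/(2s+d_*)}$, for arbitrarily high smoothness and with no density assumption on the inputs.

Second, its error and its size both adapt to $s$ and $d_*$. The construction needs only an upper bound on $s$ and a bound on the fourth moment of the noise.

Third, it takes $O(m\log^2m+|N|^2)$ operations, including the choice of its size.

Two devices make this possible. A pair of sweeps through overlapping grids produces a globally smooth fit with small increments between scales. A residual iteration then converts this fit into neurons, correcting the error of each scale only near the data.

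### C. Outline

Section II describes MCFN. Section III states the main result and compares it with earlier work. Section IV contains the proof, and Section V concludes.

## II. Construction of MCFN

Let $\mathcal X=[0,1]^d$, and let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be the sample. In Sections II and IV we take $d$ odd. If $d$ is even, append a zero coordinate to every input and let the regression function be independent of it. Restricting the resulting network to $\mathbf R^d$ preserves the form (1).

Fix an integer $r\ge1$ and a noise bound $M>0$, and put
$$K=r+d+1,\qquad q=K+2,\qquad p=q+d+2,\qquad k_0=(p+r)^d+1.$$
The integer $B\ge p+1$ depends only on $d,r,\sigma$ and is fixed in the proof of Lemma 5. Put $h_j=B^{-j}$ and $\lambda=B^{2r+2}$.

### A. Multiscale Partition

The *cells* of level $j\ge0$ are the cubes $h_j(k+[0,1)^d)$, $k\in\mathbf Z^d$. A cell is *occupied* if it contains an input. Let $n_j$ be the number of occupied cells of level $j$, which is nondecreasing in $j$, and put $\bar n_J=\sum_{j\le J}n_j$. Let $\Omega_j$ be the union of the occupied cells of level $j$ and their $3^d-1$ neighbors.

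A *node* of level $j$ is a pair $Q=(j,k)$. Put $z_Q=h_jk$ and $S_Q=z_Q+[0,ph_j)^d$. Let $\varphi_Q\in C^{p-2}$ be the tensor-product B-spline of coordinate degree $p-1$ on the level-$j$ grid that vanishes outside $S_Q$.

The splines of each level form a nonnegative partition of unity. With $Q$ of level $j$ and $Q'$ of level $j-1$, they satisfy the refinement relations
$$\varphi_{Q'}=\sum_Q\pi(Q,Q')\varphi_Q,\qquad \pi\ge0,\qquad \sum_{Q'}\pi(Q,Q')=1. \tag{2}$$
In one variable, $\pi((j,k),(j-1,k'))$ is the coefficient of $z^{k-Bk'}$ in $B^{1-p}(1+z+\dots+z^{B-1})^p$. In several variables it is the product of these coefficients. If $\pi(Q,Q')>0$, then $S_Q\subset S_{Q'}$, and we call $Q'$ a *parent* of $Q$.

Let $\mathcal A_j$ be the set of *active* nodes of level $j$, namely those for which $S_Q$ meets $\Omega_j$. For an active node, every point of $S_Q$ is within sup-distance $(p+1)h_j\le h_{j-1}$ of an input. Hence
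$$|\mathcal A_j|\le(p+2)^dn_j,\qquad S_Q\subset\Omega_{j-1}\quad(Q\in\mathcal A_j,\ j\ge1). \tag{3}$$
In particular $\Omega_j\subset\Omega_{j-1}$, and parents of active nodes are active. Also $\sum_{Q\in\mathcal A_j}\varphi_Q=1$ on $\Omega_j$.

Let $\Pi_r$ denote the polynomials of total degree at most $r$. For $P\in\Pi_r$ and $Q$ of level $j$, put
$$|P|_Q^2=\sum_{|\alpha|\le r}\big(h_j^{|\alpha|}\partial^\alpha P(z_Q)\big)^2.$$
The norm $|P|_Q$ is equivalent to $\sup_{S_Q}|P|$, with constants depending only on $d,r$.

### B. Two Sweeps and the Choice of Level

Fix $0\le J\le J_m:=\lceil\log_Bm\rceil$. For $Q\in\mathcal A_j$, $j\le J$, let $n_J(Q)$ be the number of occupied level-$J$ cells in $S_Q$, and define
$$\mu_Q=\frac{B^{-2r(J-j)}}{n_j}+\frac{(j+1)^3}{m}\Big(\frac{\bar n_J}{n_j}+n_J(Q)\Big). \tag{4}$$

The *upward sweep* defines convex quadratic functions on $\Pi_r$, from level $J$ to level $0$:
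$$
\begin{aligned}
V_Q(P)&=\frac1m\sum_{i=1}^m\varphi_Q(x_i)(y_i-P(x_i))^2 &&(Q\in\mathcal A_J),\\
\widetilde V_Q(P)&=\min_{D\in\Pi_r}\{V_Q(P+D)+\mu_Q|D|_Q^2\} &&(Q\in\mathcal A_j),\\
V_{Q'}&=\sum_{Q\in\mathcal A_j}\pi(Q,Q')\widetilde V_Q &&(Q'\in\mathcal A_{j-1}).
\end{aligned} \tag{5}
$$

The *downward sweep* runs from level $0$ to level $J$. Set $\bar P_Q=0$ at level $0$, and $\bar P_Q=\sum_{Q'}\pi(Q,Q')P_{Q'}$ at later levels. Let $D_Q$ be the minimizer defining $\widetilde V_Q(\bar P_Q)$, and put $P_Q=\bar P_Q+D_Q$. Define
$$\Delta_j=\sum_{Q\in\mathcal A_j}\varphi_QD_Q,\qquad f_J=\sum_{j=0}^J\Delta_j,\qquad \mathcal P_J=\sum_{j=0}^J\sum_{Q\in\mathcal A_j}\mu_Q|D_Q|_Q^2.$$
The dependence of $\mu_Q$, $D_Q$ and $\Delta_j$ on $J$ is suppressed.

With $\mathcal E_m(f)=m^{-1}\sum_i(y_i-f(x_i))^2$, let $\hat J$ be the smallest minimizer of
$$\operatorname{crit}(J)=\mathcal E_m(f_J)+\mathcal P_J+5k_0M^2\,\bar n_J/m,\qquad 0\le J\le J_m. \tag{6}$$

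### C. Sampling Neurons

Put $\psi(t)=\sigma(t+1)-\sigma(t)$. Under Assumption 2 below, $\int\psi=1$ and $\psi^{(l)}\in L^1$ for $0\le l\le K+1$. Let $G(t)=t_+^{q-1}e^{-t}/(q-1)!$. With the convention $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$, we have $\hat G(\omega)=(1+i\omega)^{-q}$.

We first define a probability law that does not depend on the data. Choose $\omega_0>0$ with $\hat\psi\ne0$ on $[-\omega_0,\omega_0]$. Wiener's lemma gives a real $v\in L^1$ with $\hat v\hat\psi=1$ on that interval. Take a real even $\kappa\in C_c^\infty(-\omega_0,\omega_0)$ equal to $1$ near $0$, and define
$$\hat G_0=\hat G\kappa,\qquad \hat G_l(\omega)=\hat G(\omega)\big(\kappa(2^{-l}\omega)-\kappa(2^{1-l}\omega)\big)\quad(l\ge1).$$
Put $u_l=G_l*\big(2^lv(2^l\cdot)\big)$. Draw $l\ge0$ with probability $2^{-l-1}$, then draw $\beta$ with density $|u_l|/\|u_l\|_1$, and set
$$\Lambda=2^l,\qquad \Gamma=2^{2l+1}\|u_l\|_1\operatorname{sgn}u_l(\beta). \tag{7}$$

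Now let $g\in C_c^{q+d}(\mathbf R^d)$. Its filtered Radon transform in the unit direction $\theta$ is
$$F_\theta(t)=(-1)^{(d-1)/2}\gamma_d\,\partial_t^{d-1}(1+\partial_t)^q\int_{\theta\cdot x=t}g,\qquad \gamma_d=\frac{|\mathbf S^{d-1}|}{2(2\pi)^{d-1}}.$$
Independently draw $\theta$ uniformly from $\mathbf S^{d-1}$, $\tau$ uniformly from $[0,1]$, and $(\Gamma,\Lambda,\beta)$ as in (7). Put $H=\sum_{k\in\mathbf Z}F_\theta(\tau+k)^2$, draw $k$ with probability $F_\theta(\tau+k)^2/H$, and define
$$\zeta(x)=\frac{\Gamma H}{F_\theta(\tau+k)}\,\psi\big(\Lambda(\theta\cdot x-\tau-k-\beta)\big). \tag{8}$$
If $H=0$, set $\zeta=0$. Thus $\zeta$ consists of two neurons.

A *level-$j$ draw for $g$* is the function $\zeta(\cdot/h_j)$, where $\zeta$ is constructed from $g(h_j\,\cdot)$.

### D. Iterative Scheme

Let $T_Qe$ be the Taylor polynomial of $e$ of degree $r$ at $z_Q$, and put $T_je=\sum_{Q\in\mathcal A_j}\varphi_QT_Qe$. Take the increments $\Delta_j$ of $f_{\hat J}$ and start from $e_{-1}=0$. For $j=0,\dots,\hat J$:

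1. Form $g_j=\Delta_j+T_je_{j-1}$.
2. Let $U_j$ be the average of $\lambda n_j$ fresh independent level-$j$ draws for $g_j$.
3. Update the residual by $e_j=e_{j-1}+\Delta_j-U_j$.

The MCFN is $N=\sum_{j\le\hat J}U_j$. It has the form (1) with $|N|=2\lambda\bar n_{\hat J}$, and $f_{\hat J}-N=e_{\hat J}$.

### E. Summary of MCFN

> **Algorithm 1 (MCFN).**
>
> **Step 1 (Partition).** Find the occupied cells and active nodes of levels $0,\dots,J_m$.
>
> **Step 2 (Sweeps).** Compute $f_J$ and $\mathcal P_J$ for each $J\le J_m$.
>
> **Step 3 (Selection).** Choose $\hat J$ by (6).
>
> **Step 4 (Iteration).** Run the scheme of Section II-D and return $N$.

We count as one operation each arithmetic operation, table look-up, evaluation of $\sigma$ or one of its derivatives, and draw from a fixed law such as (7).

Step 1 costs $O(m\log^2m)$ by sorting. Each node has a bounded number of parents and requires linear algebra in dimension $\dim\Pi_r$ only. Steps 2 and 3 therefore cost $O(m\log m)$ for each $J$.

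In Step 4, each $T_Qe_{j-1}$ costs $O(|N|)$. In a draw for $g_j$, each active node contributes to $O(1)$ of the numbers $F_\theta(\tau+k)$. Each contribution is a bounded sum of integrals of polynomials over sections of cubes, so a draw costs $O(n_j)$. The total is $O(m\log^2m+|N|^2)$.

## III. Theoretical Behavior

### A. Assumptions and Main Result

The sample is drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbf R$. Let $\rho_X$ be its marginal, $f_\rho(x)=\mathbf E[y\mid x]$ the regression function, and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$.

Fix $L>0$. Let $\mathcal F^s$ consist of the functions on $\mathbf R^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. A function with these properties on $\mathcal X$ extends to $\mathbf R^d$ at the cost of a constant factor in $L$.

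**Assumption 1.** $f_\rho\in\mathcal F^s$ for some $0<s<r$, and $\mathbf E[(y-f_\rho(x))^4\mid x]\le M^4$ almost surely.

Unlike [1], this allows unbounded outputs.

**Assumption 2.** $\sigma\in C^{r+d+3}(\mathbf R)$ has limits $0$ at $-\infty$ and $1$ at $+\infty$, and $\sigma^{(l)}\in L^1$ for $1\le l\le r+d+3$.

The logistic, hyperbolic tangent, arctangent and Gompertz sigmoids, which are the four examples in [1], satisfy this for every $r$.

**Assumption 3.** For some real $d_*\in[1,d]$, some $A>0$, and all $0<h\le1$, the support of $\rho_X$ can be covered by $Ah^{-d_*}$ cubes of side $h$.

This always holds with $d_*=d$ and $A=2^d$.

For integer $d_*$ and $A\ge2^{d_*}$, the classical lower bound [10], [11, Thm. 3.2] gives
$$\inf_{\hat f}\sup_\rho\mathbf E\|\hat f-f_\rho\|_\rho^2\ge C_0m^{-2s/(2s+d_*)}. \tag{9}$$
Here the infimum is over all estimators and the supremum is over distributions satisfying Assumptions 1 and 3. It suffices to consider the uniform distribution on a $d_*$-dimensional face of $\mathcal X$ and Gaussian noise.

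**Theorem 1.** *Let $N$ be the output of Algorithm 1, with outer weights $c_i$. Under Assumptions 1 and 2, for every marginal $\rho_X$,*
$$\mathbf E\|N-f_\rho\|_\rho^2+\frac1m\mathbf E\Big[|N|+\sum_ic_i^2\Big]\le C_1\min_{0\le J\le J_m}\Big\{h_J^{2s}+\frac{\mathbf E\bar n_J+\log m}{m}\Big\}. \tag{10}$$
*If Assumption 3 also holds, then*
$$\mathbf E\|N-f_\rho\|_\rho^2\le C_2m^{-\frac{2s}{2s+d_*}},\qquad \mathbf E\Big[|N|+\sum_ic_i^2\Big]\le C_2m^{\frac{d_*}{2s+d_*}}. \tag{11}$$
*Expectations are over the sample and the draws. The constant $C_1$ depends only on $d,r,\sigma,s,L,M$, and $C_2$ depends in addition on $A$.*

The theorem has a purely approximation-theoretic consequence.

**Corollary 1.** *Under Assumptions 2 and 3, for every $f\in\mathcal F^s$ with $s<r$ and every $n\ge1$, some network (1) with at most $n$ neurons satisfies $\|N-f\|_\rho\le Cn^{-s/d_*}$.*

Indeed, apply Theorem 1 to noise-free data with $M=1$. Some realization has $\|N-f\|_\rho^2+|N|/m\le2C_2m^{-2s/(2s+d_*)}$. Take the largest $m\ge2$ with $2C_2m^{d_*/(2s+d_*)}\le n$, or take $N=0$ if there is none.

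### B. Remarks and Comparisons

With $d_*=d$, (11) gives the rate asserted in [1, Thm. 1]. For $s>1$ a different construction was necessary, as the next statement shows. It uses the notation of [1]: $\xi_1,\dots,\xi_n$ are centers with mesh norm $h_\Xi$ and separation radius $q_\Xi$, where $h_\Xi\le2q_\Xi$.

**Proposition 1.** *Let $\rho_X$ be uniform on $[0,1]^d$, and let $f_\rho(x)=x^{(1)}$ be the first coordinate. For all large $n$, every sample, and all $r,w$, the CFN estimator satisfies $\|N^r_{n,w}-f_\rho\|_\rho^2\ge cn^{-2/d}$, with $c=c(d)>0$.*

*Proof.* Comparing volumes gives $q_\Xi\asymp n^{-1/d}$. The estimator depends on $x$ only through the partition-based distance $\bar d(\xi_1,x)$. On the Voronoi cell of $\xi_k$, this distance is a constant plus $|x-\xi_k|$.

The balls of radius $2q_\Xi$ about the centers cover $[1/4,3/4]^d$. So for large $n$, at least $cq_\Xi^{-d}$ centers have their open $q_\Xi$-ball inside $\mathcal X$, and hence inside their own cell. On such a ball, $N^r_{n,w}-\xi_k^{(1)}$ is even about $\xi_k$, while $x^{(1)}-\xi_k^{(1)}$ is odd. The ball therefore contributes at least $\int(x^{(1)}-\xi_k^{(1)})^2dx=c'q_\Xi^{d+2}$ to the squared error. Summing over these balls proves the claim. ∎

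For the prescribed $n\sim m^{d/(2s+d)}$, the error of CFN is thus at least of order $m^{-2/(2s+d)}$. The upper bound of [1, Thm. 1] consequently fails for $s>1$.

The closest other learning rates are listed below. In the first three rows, the network size is chosen using $s$ and the dimension.

| Work | Network | Method | Rate |
|---|---|---|---|
| Maiorov [2] | one hidden layer | least squares | $m^{-2s/(2s+d)}\log m$ |
| Nagler [3] | deep ReLU, clipped | least squares | $m^{-2s/(2s+d)}$ |
| Nagler and Langer [4] | deep ReLU | least squares | $(\log m/m)^{2s/(2s+d_*)}$ |
| Theorem 1 | one hidden layer | construction | $m^{-2s/(2s+d_*)}$ |

Rates for deep networks in terms of box dimension go back to Nakada and Imaizumi [5]. Another result without logarithms, for deep networks in the ambient dimension, is [6]. Deep networks constructed on manifolds for Lipschitz-type targets appear in [7].

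The logarithm in [4] reflects an entropy obstruction. By [4, Prop. 3.2], a fixed class that achieves accuracy $\epsilon$ on all sets of dimension $d_*<d$ has uniform entropy at least of order $\epsilon^{-d_*/s}\log(1/\epsilon)$. Our proof avoids this obstruction because the noise is fitted only in spaces determined by the occupied cells.

For $d_*=d$, the order in Corollary 1 is that of Mhaskar [8]. Fu and Wang [9] recently obtained it with prescribed inner weights and polynomially bounded outer weights. We know of no earlier bound of order $n^{-s/d_*}$ for networks (1) on general sets of dimension $d_*$. For local polynomial and kernel estimators, adaptation to dimension is well established [12], [13]. What is new here is attaining it, at the exact rate, with a small network of the form (1).

Several ingredients have earlier sources.

- On a tree, the two sweeps would be the multiscale smoother of Chou, Willsky and Benveniste [14]. We use (2) and convexity to run them on overlapping supports.
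- Fitting compatible local polynomials follows Whitney's extension method and its algorithmic form in [15].
- Criterion (6) is penalized model selection, as in [16].
- Radon representations of networks [17] and the Maurey–Barron sampling argument [18] are classical.
- Correcting sampled or multiscale residuals goes back to [19] and [20]. It is also the counterpart of the iteration in [1].

Finally, Assumption 2 is stronger than the activation assumption of [1], but it is needed only to control the size, the weights and the cost. For any bounded sigmoidal $\sigma$, univariate $\sigma$-networks approximate continuous functions uniformly on compact intervals [21]. One can therefore build the logistic MCFN and replace each neuron by a $\sigma$-network with uniform error at most $1/(m+m\sum_i|c_i|)$ on $\mathcal X$. The learning rate in (11) is unchanged.

## IV. Proof of Theorem 1

Write $f=f_\rho$, $\varepsilon_i=y_i-f(x_i)$, $\mathbf x=(x_1,\dots,x_m)$, and $\|g\|_m^2=m^{-1}\sum_ig(x_i)^2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,r,\sigma,s,L,M$. We split the error as
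$$\|N-f\|_\rho^2\le2\|f_{\hat J}-f\|_\rho^2+2\|N-f_{\hat J}\|_\rho^2. \tag{12}$$
We refer to the two terms as the sample error and the approximation error. Both will be controlled by
$$\Phi=\|f_{\hat J}-f\|_m^2+\mathcal P_{\hat J}+\bar n_{\hat J}/m.$$

### A. Bounding Sample Error

**Lemma 1.** *For every $J\le J_m$,*
$$\mathbf E\big[\operatorname{crit}(J)-\|\varepsilon\|_m^2\mid\mathbf x\big]\le C(h_J^{2s}+\bar n_J/m).$$

*Proof.* On $\Omega_j$ the inactive splines of level $j$ vanish, so (2) gives
$$\sum_{Q'\in\mathcal A_{j-1}}\varphi_{Q'}P_{Q'}=\sum_{Q\in\mathcal A_j}\varphi_Q\bar P_Q\quad\text{on }\Omega_j.$$
By induction, $\sum_{l\le j}\Delta_l=\sum_{Q\in\mathcal A_j}\varphi_QP_Q$ on $\Omega_j$. All inputs lie in $\Omega_J$, so Jensen's inequality yields
$$\mathcal E_m(f_J)\le\sum_{Q\in\mathcal A_J}V_Q(P_Q).$$
For $j\ge1$, convexity of $\widetilde V_Q$ and (5) give
$$\sum_{Q\in\mathcal A_j}\big(V_Q(P_Q)+\mu_Q|D_Q|_Q^2\big)=\sum_{Q\in\mathcal A_j}\widetilde V_Q(\bar P_Q)\le\sum_{Q'\in\mathcal A_{j-1}}V_{Q'}(P_{Q'}).$$
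The equality also holds for $j=0$. Chaining these relations, we get
$$\mathcal E_m(f_J)+\mathcal P_J\le\sum_{Q\in\mathcal A_0}\widetilde V_Q(0). \tag{13}$$

Let $t_Q$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at $z_Q$. For $Q$ of level $j$, we have $|f-t_Q|\le Ch_j^s$ on $S_Q$. Hence $|t_Q-t_{Q'}|_Q\le Ch_j^s$ for each parent $Q'$. Choosing $D=t_Q-t_{Q'}$ in (5) gives
$$\widetilde V_Q(t_{Q'})\le V_Q(t_Q)+C\mu_Qh_j^{2s}.$$
Multiplying by $\pi(Q,Q')$ and summing, we obtain
$$\sum_{Q'\in\mathcal A_{j-1}}V_{Q'}(t_{Q'})\le\sum_{Q\in\mathcal A_j}\big(V_Q(t_Q)+C\mu_Qh_j^{2s}\big).$$
At level $0$, similarly, $\widetilde V_Q(0)\le V_Q(t_Q)+C\mu_Q$. Thus the right side of (13) is at most
$$\sum_{Q\in\mathcal A_J}V_Q(t_Q)+C\sum_{j=0}^Jh_j^{2s}\sum_{Q\in\mathcal A_j}\mu_Q. \tag{14}$$

The first sum has conditional expectation at most $\mathbf E[\|\varepsilon\|_m^2\mid\mathbf x]+Ch_J^{2s}$. Each level-$J$ cell lies in $p^d$ of the sets $S_Q$ of level $j$. So (3) and (4) give
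$$\sum_{Q\in\mathcal A_j}\mu_Q\le C\big(B^{-2r(J-j)}+(j+1)^3\bar n_J/m\big).$$
Since $0<s<r$, the second term of (14) is at most $C(h_J^{2s}+\bar n_J/m)$. ∎

Let $\mathcal V$ be the span of $f$ and the polynomials of coordinate degree less than $p+r$. Then $\dim\mathcal V\le k_0$. On each level-$J$ cell, $f_J-f$ coincides with an element of $\mathcal V$.

**Lemma 2.** *For every $J\le J_m$,*
$$\mathbf E[\Phi\mid\mathbf x]\le C\big(h_J^{2s}+(\bar n_J+\log m)/m\big).$$

*Proof.* Condition on $\mathbf x$. Consider the vectors $(g(x_i))_{i\le m}$, where $g$ agrees on each level-$J$ cell with some element of $\mathcal V$. They form a subspace of $\mathbf R^m$ of dimension at most $k_0n_J$. Let $(p_{il})$ be the orthogonal projection onto it, and put $\chi_J=\sum_{i,l}p_{il}\varepsilon_i\varepsilon_l$. The $\varepsilon_i$ are independent and centered, so
$$\mathbf E\chi_J\le k_0M^2n_J,\qquad \operatorname{Var}\chi_J\le2M^4\sum_{i,l}p_{il}^2\le2k_0M^4n_J.$$
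Apply $(z-a)_+\le z^2/(4a)$ with $z=\chi_J-\mathbf E\chi_J$ and $a=k_0M^2n_J$. This gives $\mathbf E(\chi_J-2k_0M^2n_J)_+\le M^2/2$. Hence
$$\Theta=\sum_{J\le J_m}(\chi_J-2k_0M^2n_J)_+\quad\text{satisfies}\quad\mathbf E\Theta\le C\log m.$$

For $g=f_{\hat J}-f$, the Cauchy–Schwarz inequality gives
$$\frac2m\sum_i\varepsilon_ig(x_i)\le\frac12\|g\|_m^2+\frac{2\chi_{\hat J}}m.$$
Expanding $\mathcal E_m(f_{\hat J})$, we find
$$\operatorname{crit}(\hat J)-\|\varepsilon\|_m^2\ge\frac12\|g\|_m^2+\mathcal P_{\hat J}+\frac{k_0M^2\bar n_{\hat J}}m-\frac{2\Theta}m.$$
Now use $\operatorname{crit}(\hat J)\le\operatorname{crit}(J)$ and Lemma 1. ∎

To pass from $\|\cdot\|_m$ to $\|\cdot\|_\rho$ without truncation, define for every cell $I$
$$Z_I=\sup\Big\{m\int_Ig^2\,d\rho_X-2\sum_{x_i\in I}g(x_i)^2:\ g\in\mathcal V,\ \sup_I|g|\le1\Big\}.$$
Then $0\le Z_I\le m\rho_X(I)$. If $I$ is unoccupied, then $Z_I=m\rho_X(I)$.

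**Lemma 3.** *There is a function $W\ge1$ of $\mathbf x$, with $\mathbf EW^2\le C$, such that for all $j\le J\le J_m$ and $Q\in\mathcal A_j$,*
$$\sum_IZ_I\le CW\bar n_J,\qquad (j+1)^2\sum_{I\subset S_Q}Z_I\le CWm\mu_Q. \tag{15}$$
*Both sums run over cells of level $J$.*

*Proof.* We use the following special case of [22, Thm. 14.1]. Fix a linear space of functions of dimension at most $D$. For $t\ge0$, outside an event of probability at most $c_1e^{-c_2t}$, every $g$ in this space with $\|g\|_\infty\le1$ satisfies
$$m\|g\|_\rho^2\le2m\|g\|_m^2+D+t. \tag{16}$$
The constants $c_1,c_2$ are universal. That theorem applies because the class is star-shaped and uniformly bounded, and its local Rademacher complexity at radius $\delta$ is at most $\delta\sqrt{D/m}$.

Fix a finite family $\mathcal I$ of level-$J$ cells. Put $\nu=\sum_{I\in\mathcal I}\min\{1,m\rho_X(I)\}$, and let $O$ be the number of occupied cells in $\mathcal I$. For cells with $m\rho_X(I)<1$, use $Z_I\le m\rho_X(I)$. For the remaining cells, apply (16) to the direct sum of the spaces $\mathbf 1_I\mathcal V$. Outside an event of probability $c_1e^{-c_2t}$, this gives
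$$\sum_{I\in\mathcal I}Z_I\le k_0\nu+t.$$

The cells of any subfamily are all unoccupied with probability at most $\prod e^{-m\rho_X(I)}$, the product being over that subfamily. Expanding the product in
$$e^{-O}=\prod_{I\in\mathcal I}\big(e^{-1}+(1-e^{-1})\mathbf 1_{\{I\text{ unoccupied}\}}\big),$$
we therefore get
$$\mathbf Ee^{-O}\le\prod_{I\in\mathcal I}\big(1-(1-e^{-1})(1-e^{-m\rho_X(I)})\big)\le e^{-(1-e^{-1})^2\nu}\le e^{-\nu/3}.$$
So $\nu\le3O+3t$ outside an event of probability $e^{-t}$. Consequently
$$Y(\mathcal I)=\Big(\sum_{I\in\mathcal I}Z_I-3k_0O\Big)_+\quad\text{satisfies}\quad\mathbf P(Y(\mathcal I)>t)\le Ce^{-ct}.$$

For each $J$, consider the following families of level-$J$ cells: the family of all cells meeting $\mathcal X$, and, for each node $Q$ of level at most $J$ with $S_Q\cap\mathcal X\ne\varnothing$, the family of cells in $S_Q$. These families are deterministic, and there are at most $e^{C(J+1)}$ of them. For all other nodes, the second sum in (15) is zero.

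Let $W$ be $1$ plus the maximum of $Y(\mathcal I)/(J+1)$ over $J\le J_m$ and these families. A union bound gives
$$\mathbf P(W>1+t)\le C\sum_{J\ge0}e^{(C-ct)(J+1)},$$
so $\mathbf EW^2\le C$.

Since $J+1\le\bar n_J$, the first inequality in (15) follows. For the second, we have $\sum_{I\subset S_Q}Z_I\le3k_0n_J(Q)+W(J+1)$. Monotonicity of $n_j$ gives
$$J+1\le(j+1)(J-j+1)\le(j+1)\bar n_J/n_j.$$
Comparison with (4) finishes the proof. ∎

We can now bound the sample error. On a cell $I$ of level $J$, the Cauchy–Schwarz inequality gives
$$\sup_I|f_J-f|^2\le C+C\sum_{j\le J}(j+1)^2\sum_{Q\in\mathcal A_j:\ I\subset S_Q}|D_Q|_Q^2.$$
By homogeneity and the definition of $Z_I$,
$$m\|f_J-f\|_\rho^2\le2m\|f_J-f\|_m^2+\sum_IZ_I\sup_I|f_J-f|^2.$$
By (15), the last sum is at most $CW(\bar n_J+m\mathcal P_J)$. This holds for all $J$ simultaneously, so
$$\|f_{\hat J}-f\|_\rho^2\le CW\Phi. \tag{17}$$

### B. Bounding Approximation Error

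In this subsection the sample is fixed, $J=\hat J$, and $\mathbf E'$ denotes expectation over the draws. Put
$$\|e\|_{j,S}=\max_{|\alpha|\le r+1}h_j^{|\alpha|}\sup_S|\partial^\alpha e|.$$

**Lemma 4.** *Let $g=\sum_Q\varphi_QR_Q$ be a finite sum over nodes of level $j$, with $R_Q\in\Pi_r$. Let $U$ be the average of $\ell$ independent level-$j$ draws for $g$. Then, for every cell $I$ of level $j$,*
$$\mathbf E'\|U-g\|_{j,I}^2\le\frac C\ell\sum_Q|R_Q|_Q^2.$$
*Here $C$ depends only on $d,r,\sigma$, and not on $B$.*

*Proof.* By scaling we may take $j=0$.

For $l\ge1$, the functions
$$2^{lq}\hat G_l(2^l\omega)=(2^{-l}+i\omega)^{-q}\big(\kappa(\omega)-\kappa(2\omega)\big)$$
have a common compact support, and each of their derivatives is bounded uniformly in $l$. Hence $\|u_l\|_1\le\|v\|_1\|G_l\|_1\le C2^{-lq}$. By the choice of $v$, we have $G_l=u_l*(2^l\psi(2^l\cdot))$. Also $\sum_lG_l=G$ uniformly, because $\hat G\in L^1$. Since $q=K+2$, it follows that
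$$\mathbf E'\big[\Gamma\psi(\Lambda(t-\beta))\big]=G(t),\qquad |\Gamma|\Lambda^K\le C. \tag{18}$$

Since $d$ is odd, the Fourier slice theorem gives
$$\hat F_\theta(\omega)=\gamma_d|\omega|^{d-1}(1+i\omega)^q\,\hat g(\omega\theta).$$
Average (8) over $k$, then over $(\Gamma,\Lambda,\beta)$, and then over $\tau$. All these averages converge absolutely, and
$$\mathbf E'\zeta(x)=\mathbf E_\theta(F_\theta*G)(\theta\cdot x)=\frac{\gamma_d}{2\pi}\,\mathbf E_\theta\int_{\mathbf R}|\omega|^{d-1}\hat g(\omega\theta)e^{i\omega\theta\cdot x}\,d\omega=g(x).$$
The last step is Fourier inversion in polar coordinates.

Plancherel's theorem and the bounded overlap of the supports give
$$\mathbf E'H=\mathbf E_\theta\|F_\theta\|_2^2=C\int_{\mathbf R^d}|z|^{d-1}(1+|z|^2)^q|\hat g(z)|^2dz\le C\|g\|_{W^{q+d,2}}^2\le C\sum_Q|R_Q|_Q^2. \tag{19}$$

For any $1$-separated sequence $(t_k)$ and any $l\le K$,
$$\sum_k|\psi^{(l)}(t_k)|\le\|\psi^{(l)}\|_1+\|\psi^{(l+1)}\|_1.$$
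As $\Lambda\ge1$, this and (18) show that, for all $x$ and all $|\alpha|\le K$,
$$\mathbf E'|\partial^\alpha\zeta(x)|^2\le\mathbf E'\Big[\Gamma^2\Lambda^{2|\alpha|}H\sum_k\psi^{(|\alpha|)}\big(\Lambda(\theta\cdot x-\tau-k-\beta)\big)^2\Big]\le C\,\mathbf E'H.$$

Thus $\zeta$ is a square-integrable random element of the Hilbert space $W^{K,2}(I)$, with mean $g$. By independence, $\mathbf E'\|U-g\|_{W^{K,2}(I)}^2\le C\,\mathbf E'H/\ell$. Since $K-(r+1)>d/2$, this space embeds in $C^{r+1}(\bar I)$. Now (19) gives the claim. ∎

**Lemma 5.** *If $B$ is large enough in terms of $d,r,\sigma$, then*
$$\mathbf E'\|N-f_J\|_\rho^2\le CW\mathcal P_J,\qquad \mathbf E'\sum_ic_i^2\le Cm\mathcal P_J.$$

*Proof.* Until $B$ is fixed, constants depend only on $d,r,\sigma$ and not on $B$. Put $\eta_{-1}=0$ and
$$\delta_j^2=\frac1{n_j}\sum_{Q\in\mathcal A_j}|D_Q|_Q^2,\qquad \eta_j^2=\max_{I\subset\Omega_j}\mathbf E'\|e_j\|_{j,I}^2,$$
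where the maximum is over cells of level $j$.

Let $Q\in\mathcal A_j$ with $j\ge1$. By (3), $S_Q$ is covered by at most $2^d$ cells of level $j-1$, all contained in $\Omega_{j-1}$. Hence $\mathbf E'\|e_{j-1}\|_{j-1,S_Q}^2\le2^d\eta_{j-1}^2$. Taylor's theorem on the convex set $S_Q$ then gives
$$\mathbf E'|T_Qe_{j-1}|_Q^2\le C\eta_{j-1}^2,\qquad \mathbf E'\|e_{j-1}-T_Qe_{j-1}\|_{j,S_Q}^2\le CB^{-2r-2}\eta_{j-1}^2. \tag{20}$$
Both bounds are trivial for $j=0$.

Apply Lemma 4 conditionally on the earlier draws, with $R_Q=D_Q+T_Qe_{j-1}$ and $\ell=\lambda n_j$. By (3) and (20), every level-$j$ cell $I$ satisfies
$$\mathbf E'\|g_j-U_j\|_{j,I}^2\le C\lambda^{-1}(\delta_j^2+\eta_{j-1}^2). \tag{21}$$

On $\Omega_j$ we have the identity
$$e_j=\sum_{Q\in\mathcal A_j}\varphi_Q\,(e_{j-1}-T_Qe_{j-1})+(g_j-U_j).$$
At most $p^d$ terms of the sum are nonzero on any cell. Leibniz' rule, (20), (21) and $\lambda=B^{2r+2}$ therefore yield
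$$\eta_j^2\le C_*B^{-2r-2}(\eta_{j-1}^2+\delta_j^2),$$
with $C_*$ independent of $B$. We now fix $B\ge p+1$ with $B^2\ge4C_*$. Then
$$\eta_j\le\tfrac12B^{-r}\eta_{j-1}+\delta_j. \tag{22}$$

Iterating (22) and using the first term of (4), we get
$$\eta_J^2\le\frac43\sum_{j\le J}B^{-2r(J-j)}\delta_j^2\le\frac43\mathcal P_J. \tag{23}$$
This bounds $\mathbf E'e_J(x)^2$ for $x\in\Omega_J$.

It remains to treat points outside $\Omega_J$. By (22), $\sum_j\eta_j\le2\sum_j\delta_j$. The second term of (4) then gives
$$\Big(\sum_{j\le J}(\delta_j+\eta_{j-1})\Big)^2\le C\sum_{j\le J}(j+1)^2\delta_j^2\le C\frac m{\bar n_J}\mathcal P_J. \tag{24}$$
On all of $\mathbf R^d$ we have
$$e_J=\sum_{j\le J}\big((g_j-U_j)-T_je_{j-1}\big).$$
Minkowski's inequality with (20), (21) and (24) shows that $\mathbf E'e_J(x)^2\le Cm\mathcal P_J/\bar n_J$ for every $x$. All level-$J$ cells outside $\Omega_J$ are unoccupied, so (15) gives
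$$\rho_X(\mathbf R^d\setminus\Omega_J)\le\frac1m\sum_IZ_I\le CW\frac{\bar n_J}m.$$
Multiplying these two bounds and adding (23) proves the first assertion.

For the second assertion, note that in a draw for $g_j$ at most $Cn_j$ of the values $F_\theta(\tau+k)$ are nonzero. By (18), (19) and (20), the coefficient in (8) has second moment at most
$$Cn_j\,\mathbf E'H\le Cn_j^2(\delta_j^2+\eta_{j-1}^2).$$
There are $\lambda n_j$ draws, and each is divided by $\lambda n_j$. Hence
$$\mathbf E'\sum_ic_i^2\le C\sum_{j\le J}n_j(\delta_j^2+\eta_{j-1}^2)\le Cm\mathcal P_J,$$
where the last step uses $n_j\le\bar n_J$ and (24). ∎

### C. Combining the Bounds

By (12), (17), Lemma 5 and $|N|=2\lambda\bar n_{\hat J}$, the left side of (10) is at most $C\,\mathbf E[W\Phi]$. Since $W$ depends only on $\mathbf x$, Lemma 2 bounds this, for each fixed $J\le J_m$, by
$$C\,\mathbf E\Big[W\Big(h_J^{2s}+\frac{\bar n_J+\log m}m\Big)\Big].$$

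Occupancy indicators of disjoint cells are nonpositively correlated, because $(1-a-b)^m\le(1-a)^m(1-b)^m$ for cells of masses $a$ and $b$. Thus $\operatorname{Var}n_j\le\mathbf En_j\le(\mathbf En_j)^2$. Minkowski's inequality gives $(\mathbf E\bar n_J^2)^{1/2}\le\sqrt2\,\mathbf E\bar n_J$. The Cauchy–Schwarz inequality and $\mathbf EW^2\le C$ now prove (10).

Under Assumption 3, $n_j\le CAB^{jd_*}$ almost surely, and so $\bar n_J\le CAB^{Jd_*}$. Take the smallest $J$ with $B^J\ge m^{1/(2s+d_*)}$. Since $d_*\ge1$, we have $J\le J_m$ and $\log m\le Cm^{d_*/(2s+d_*)}$. Substituting in (10) gives (11). This completes the proof of Theorem 1. ∎

## V. Conclusion

One hidden layer of standard sigmoidal neurons suffices for the exact rate $m^{-2s/(2s+d_*)}$. The network can be constructed without training and without knowing $s$ or $d_*$.

The result is theoretical, and we report no simulations. Its constants, including $B$ and $\lambda$, grow rapidly with $d$ and $r$, and the operation count assumes exact arithmetic. Reducing these constants, removing the randomization, and determining the least possible number of neurons are left open.

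## References

[1] S. Lin, J. Zeng and X. Zhang, "Constructive neural network learning," arXiv:1605.00079, 2016. Our comments refer to this version.

[2] V. Maiorov, "Approximation by neural networks and learning theory," *J. Complexity*, vol. 22, 2006.

[3] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks," arXiv:2610.22693, 2026.

[4] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539, 2026.

[5] R. Nakada and M. Imaizumi, "Adaptive approximation and generalization of deep neural network with intrinsic dimensionality," *J. Mach. Learn. Res.*, vol. 21, 2020.

[6] B. Li, Z. Shen, H. Yang and S. Zhang, "Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression," arXiv:2609.25710, 2026.

[7] C. K. Chui, S.-B. Lin and D.-X. Zhou, "Construction of neural networks for realization of localized deep learning," arXiv:1803.03503, 2018.

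[8] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Comput.*, vol. 8, 1996.

[9] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[10] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[12] P. J. Bickel and B. Li, "Local polynomial regression on unknown manifolds," *IMS Lecture Notes Monogr. Ser.*, vol. 54, 2007.

[13] S. Kpotufe and V. Garg, "Adaptivity to local smoothness and dimension in kernel regression," *Adv. Neural Inf. Process. Syst.*, 2013.

[14] K. C. Chou, A. S. Willsky and A. Benveniste, "Multiscale recursive estimation, data fusion, and regularization," *IEEE Trans. Automat. Control*, vol. 39, 1994.

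[15] C. Fefferman and B. Klartag, "Fitting a $C^m$-smooth function to data I," *Ann. of Math.*, vol. 169, 2009.

[16] Y. Baraud, "Model selection for regression on a fixed design," *Probab. Theory Related Fields*, vol. 117, 2000.

[17] Y. Ito, "Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory," *Neural Networks*, vol. 4, 1991.

[18] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[19] J. H. Halton, "Sequential Monte Carlo," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[20] M. S. Floater and A. Iske, "Multistep scattered data interpolation using compactly supported radial basis functions," *J. Comput. Appl. Math.*, vol. 73, 1996.

[21] D. Chen, "Degree of approximation by superpositions of a sigmoidal function," *Approx. Theory Appl.*, vol. 9, 1993.

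[22] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge Univ. Press, 2019.
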